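# The refined Elman estimate for GMRES from a single residue

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix whose field of values does not contain the origin, Beckermann, Goreinov, and Tyrtyshnikov improved the convergence factor in Elman's GMRES estimate. We give a short proof of their theorem, with a smaller constant. The orthogonality of the residual yields a scalar function with a single pole, whose residue is estimated by two elementary inequalities. Neither spectral sets nor results on Faber polynomials are needed.

**Key words.** GMRES, Elman estimate, field of values, residue theorem

**AMS subject classifications.** 65F10, 47A12

## 1. Introduction

When GMRES [10] is applied to a system with matrix $A\in\mathbb C^{n\times n}$ and initial residual $r_0\ne0$, the $k$th residual $r_k$ is obtained by subtracting from $r_0$ its orthogonal projection onto $\operatorname{span}\{Ar_0,\dots,A^kr_0\}$. Consequently,

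$$
(r_0,r_k)=\|r_k\|^2,\qquad (A^jr_0,r_k)=0\quad\text{for } 1\le j\le k. \tag{1.1}
$$

The inner product is Euclidean and linear in its first argument, and matrices carry the spectral norm. Suppose that the field of values $W(A)=\{(Ax,x):\|x\|=1\}$ does not contain $0$, and define $\beta\in[0,\pi/2)$ by

$$
\cos\beta=\frac{\operatorname{dist}(0,W(A))}{\|A\|}. \tag{1.2}
$$

Elman's estimate [6] then reads $\|r_k\|/\|r_0\|\le\sin^k\beta$. For $\beta>0$ and $k\ge1$, Beckermann, Goreinov, and Tyrtyshnikov [3, Theorem 2.1] obtained the asymptotically better bound

$$
\frac{\|r_k\|}{\|r_0\|}\le\Big(2+\frac2{\sqrt3}\Big)(2+\gamma_\beta)\,\gamma_\beta^k,
\qquad
\gamma_\beta:=2\sin\Big(\frac{\beta}{4-2\beta/\pi}\Big)<\sin\beta. \tag{1.3}
$$

Beckermann [1] then removed the factor $2+2/\sqrt3$.

Both proofs construct a good residual polynomial and estimate it. The purpose of this note is to derive (1.3) directly from (1.1), using only the residue theorem and the convexity of $W(A)$.

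## 2. Main result

**Theorem 2.1.** *Let $0\notin W(A)$, and suppose that the angle $\beta$ of (1.2) lies in $(0,\pi/2)$. Then $\gamma_\beta<\sin\beta$, and for every $r_0\neq0$ and every $k\ge1$ the GMRES residuals satisfy*

$$
\frac{\|r_k\|}{\|r_0\|}\le\frac{2+2\beta/\pi}{\gamma_\beta^{k}+\gamma_\beta^{-k}}<3\,\gamma_\beta^k. \tag{2.1}
$$

The constant factor in (1.3) exceeds $6$, so Theorem 2.1 contains the theorem of [3]. The constant $2+\gamma_\beta$ of [1] is recovered in Corollary 2.4 below.

Let us first describe the known proofs. They take place on the circular segment

$$
K_\beta=\{z\in\mathbb C:\ |z|\le1,\ \operatorname{Re}z\ge\cos\beta\},
$$

which contains $W(A)$ after a rotation and a scaling, and they use its Faber polynomials $F_k$. In [3], a theorem of Kövari and Pommerenke [8] gives a polynomial that is small on $K_\beta$, and a theorem of Crouzeix and Delyon [4] transfers the bound to the matrix. The recent solution of Crouzeix's conjecture [7, 9] can replace the second step, but leaves the first one to be done.

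The simplest earlier proof known to us is that of [1]; see also the presentation in [2]. There $F_k(A)$ is represented as an integral against a positive matrix-valued measure, which gives $\|F_k(A)\|\le2$. A separate argument, based on the Kövari–Pommerenke inequality and the maximum principle, bounds $|F_k(0)|$ from below. The two estimates are then combined into a bound for a normalized polynomial.

Our argument is a dual version of this one, in which a single scalar integral replaces all three steps. We subtract $I/z$ from the resolvent and test the difference on one vector, which depends on $z$ and is formed from $r_0$ and $r_k$. By (1.1) there is no contribution from infinity, and the relative residual appears exactly, in the residue at the origin.

Some ingredients are borrowed. The sign of the resolvent along a supporting line of $W(A)$ is the basis of the work of Delyon and Delyon [5], and it was first combined with powers of the conformal map in [1]. Our inequality on the circular arc is the classical positivity of the Poisson kernel of a contraction, which is used for a related purpose in [2]. Finally, the following explicit map is, up to normalization, the reciprocal of the one in [3]. We include its construction for completeness.

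**Lemma 2.2.** *For $\alpha\in(0,\pi/2)$ there is a function $\varphi$, analytic in $\overline{\mathbb C}\setminus K_\alpha$ and continuous up to the boundary, such that $|\varphi|=1$ on $\partial K_\alpha$, $\varphi(0)=\gamma_\alpha$, and the only zero of $\varphi$ is a simple zero at $\infty$.*

*Proof.* The Möbius map $T(z)=(z-e^{i\alpha})/(z-e^{-i\alpha})$ sends the corners of $K_\alpha$ to $0$ and $\infty$, and the points $\cos\alpha,\ 1,\ \infty$ to $-1,\ e^{i(\alpha-\pi)},\ 1$. Hence it maps $\overline{\mathbb C}\setminus K_\alpha$ onto the sector $\alpha-\pi<\arg T<\pi$.

With $a=\pi/(2\pi-\alpha)$, the principal power $w=T^a$ maps this sector conformally onto a half-plane bounded by the line $e^{ia\pi}\mathbb R$. The mirror image of $w(\infty)=1$ in this line is $e^{2ia\pi}$. Thus

$$
\varphi=\frac{w-1}{w-e^{2ia\pi}}
$$

has the required boundary values and the required zero. Since $w(0)=e^{2ia\alpha}$ and $a(\pi-\alpha)=\pi/2-a\alpha/2$, we find

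$$
|\varphi(0)|=\frac{\sin(a\alpha)}{\sin(a(\pi-\alpha))}=2\sin\frac{a\alpha}2=\gamma_\alpha .
$$

It remains to multiply $\varphi$ by a constant of modulus one. ∎

The next lemma is the heart of the proof.

**Lemma 2.3.** *Let $\alpha\in(0,\pi/2)$, and suppose that $\|A\|<1$ and $\operatorname{Re}(Ax,x)>\cos(\alpha)\|x\|^2$ for all $x\ne0$. Let $k\ge1$, and let $u,v$ be unit vectors with $\rho:=(u,v)\ge0$ and $(A^ju,v)=0$ for $1\le j\le k$. Then*

$$
\rho\,(\gamma_\alpha^k+\gamma_\alpha^{-k})\le2+2\alpha/\pi .
$$

*Proof.* The eigenvalues of $A$ lie in the interior of $K_\alpha$. Put $g=\varphi^k$ and $S(z)=(zI-A)^{-1}-I/z$, and consider

$$
f=(Su,u)+(Sv,v)-g\,(Sv,u)-\frac1g\,(Su,v).
$$

This function is analytic outside $K_\alpha\cup\{0\}$ and continuous up to $\partial K_\alpha$.

For large $z$ we have $S(z)=\sum_{j\ge1}A^jz^{-j-1}$. Hence $S=O(z^{-2})$ and, by the orthogonality assumption, $(Su,v)=O(z^{-k-2})$. As $1/g=O(z^k)$, it follows that $f=O(z^{-2})$ at infinity. Near the origin, $S(z)=-I/z+O(1)$. With $\partial K_\alpha$ oriented counterclockwise, the residue theorem for the exterior of $K_\alpha$ therefore gives

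$$
\frac1{2\pi i}\int_{\partial K_\alpha}f(z)\,dz=-\operatorname{Res}_{z=0}f=2-\rho\,(\gamma_\alpha^k+\gamma_\alpha^{-k}). \tag{2.2}
$$

On $\partial K_\alpha$ we have $1/g=\bar g$, so that

$$
f=(Sy,y),\qquad\text{where } y:=u-g(z)v,\quad\|y\|\le2 .
$$

Write $y=(zI-A)x$, so that $Sy=x-y/z=Ax/z$. Let $\nu$ be the outer unit normal, so that $dz=i\nu\,|dz|$.

On the chord, $\nu=-1$ and $\operatorname{Re}z=\cos\alpha>0$. Hence

$$
\operatorname{Re}(\nu f)=\operatorname{Re}(Ax,x)-\cos(\alpha)\|x\|^2+\|y\|^2\operatorname{Re}\frac1z\ \ge\ \|y\|^2\operatorname{Re}\frac1z\ \ge\ 0. \tag{2.3}
$$

On the arc, $\nu=z$ and $\|Ax\|\le\|zx\|=\|Ax+y\|$. Squaring this inequality gives

$$
\operatorname{Re}(\nu f)=\operatorname{Re}(Ax,y)\ \ge\ -\tfrac12\|y\|^2\ \ge\ -2. \tag{2.4}
$$

The arc has length $2\alpha$. Thus the real number (2.2), which equals $\frac1{2\pi}\int_{\partial K_\alpha}\operatorname{Re}(\nu f)\,|dz|$, is at least $-2\alpha/\pi$. ∎

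*Proof of Theorem 2.1.* We may assume that $r_k\ne0$. Fix $\alpha\in(\beta,\pi/2)$. Multiplying $A$ by a nonzero scalar affects neither (1.1) nor $\beta$. Since $W(A)$ is convex, we can choose this scalar so that

$$
\operatorname{Re}z\ge\|A\|\cos\beta\quad\text{on }W(A),\qquad \frac{\cos\alpha}{\cos\beta}<\|A\|<1 .
$$

By (1.1), Lemma 2.3 applies with $u=r_0/\|r_0\|$, $v=r_k/\|r_k\|$, and $\rho=\|r_k\|/\|r_0\|$. Letting $\alpha\to\beta$ gives (2.1). Finally, $0<\beta<\pi/2$ implies

$$
\gamma_\beta<2\sin(\beta/3)<\big(3-4\sin^2(\beta/3)\big)\sin(\beta/3)=\sin\beta. \qquad ∎
$$

This completes the proof of (1.3). Keeping track of $\|y\|$ in the same computation gives a complement to Theorem 2.1, which contains the bound of [1] for the segment $K_\beta$.

**Corollary 2.4.** *Under the assumptions of Theorem 2.1, the relative residual $\rho=\|r_k\|/\|r_0\|$ satisfies*

$$
\rho\,(\gamma_\beta^k+\gamma_\beta^{-k})\le2+(3\rho-1)\,\beta/\pi. \tag{2.5}
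$$

*In particular, $\rho\le(2+\gamma_\beta)\gamma_\beta^k$ for all $k\ge1$, and $\rho\le2/(\gamma_\beta^k+\gamma_\beta^{-k})$ whenever $\rho\le1/3$.*

*Proof.* In the proof of Lemma 2.3 we have $2-2\rho\le\|y\|^2\le2+2\rho$. Since $0\notin K_\alpha$, replacing $f$ by $\tilde f=f+(2-2\rho)/z$ does not change the integral in (2.2). By (2.3) and (2.4), $\operatorname{Re}(\nu\tilde f)$ is nonnegative on the chord and at least $1-3\rho$ on the arc. Integrating and letting $\alpha\to\beta$, we obtain (2.5), and with it the last assertion.

Now put $s=\beta/\pi<1/2$. We have $\gamma_\beta^k\ge\rho/3$ by (2.1). Also $(3\rho-\frac52)s\le\rho^2/3$: this is clear for $\rho\le5/6$, and for $5/6<\rho\le1$ the left-hand side is at most $(6\rho-5)/4\le\rho^2/4$. Hence (2.5) yields

$$
\rho\,\gamma_\beta^{-k}\le2+(3\rho-1)s-\frac{\rho^2}3\le2+\frac{3s}2\le2+2\sin\frac\beta4\le2+\gamma_\beta,
$$

where we used $\sin t\ge3t/\pi$ on $[0,\pi/6]$. ∎

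The proofs in [1, 3] also bound the ideal GMRES quantity

$$
\rho_*=\min\{\|p(A)\|:\ \deg p\le k,\ p(0)=1\},
$$

and so does ours. If $\rho_*>0$, the duality between the spectral and nuclear norms provides a matrix $X$ of nuclear norm one with $\operatorname{tr}X=\rho_*$ and $\operatorname{tr}(A^jX)=0$ for $1\le j\le k$. By the singular value decomposition, $X=UV^*$ with $U$ and $V$ of Frobenius norm one. Stacking their columns gives unit vectors $u,v$ with $(u,v)=\rho_*$ that satisfy the orthogonality assumption of Lemma 2.3 for $I\otimes A$. This matrix has the same norm and field of values as $A$. Hence Theorem 2.1 and Corollary 2.4 also hold with $\rho_*$ in place of the relative residual.
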